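# The Excitation Threshold for Bias Removal in Closed Loop System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback correlates the inputs of a linear time invariant (LTI) system with past noise. A short regression then suffers from omitted variable bias, and we show that a long one, with $d$ parameters, can have a bias $\sqrt d$ times its open loop standard error. We determine when this bias can be removed using one recorded trajectory, with an arbitrary unknown controller and no injected signal. For single input systems with white Gaussian measurement noise and a sufficiently long record, the answer depends on the order $m$ of persistent excitation. The threshold is $m=d^{5/4}$, up to logarithms. Above it, a polynomial time algorithm converts the record into the outcome of an open loop experiment, with vanishing error in total variation and no asymptotic loss in variance. Below it, no estimator attains the open loop rate, even for the first impulse response parameter. In general, feedback multiplies the minimax error of the hardest parameter by $1+d^{5/2}/m^2$, up to logarithms.**

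***Index Terms*—Closed Loop System Identification, Persistent Excitation, Instrumental Variables, Minimax Estimation**

## I. Introduction

Many dynamical systems cannot be taken out of service for an experiment. Their models must be built from historical records, in which an operator chose each input after seeing earlier outputs. The operator's rule is seldom documented and may have changed many times. It is natural to ask whether such a record is worth as much as a designed experiment.

Jones, Dahleh and Hosoi [1] raised this question for the leading impulse response parameters of a system whose stability margin is unknown. They reduce omitted variable bias by selecting among runs. They eliminate it by running further experiments, or by combining many runs whose inputs are independent of the noise. This leaves open what can be done with a single record collected under feedback.

Finite time identification is well understood for independent random inputs [2], [3]. Closed loop analyses such as [4], [5] fit a long model whose length reflects the stability margin. The usual tool is the self normalized inequality of [6]. With $d$ parameters and $T$ samples it gives an error of order $\sqrt{d/T}$, even for one parameter, while the open loop error is of order $1/\sqrt T$. The instrumental variable method of [7] allows an unknown controller but needs a recorded, independent excitation signal. These closed loop papers allow process noise. We keep the measurement noise model of [1].

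For general adaptive regressions, least squares is asymptotically normal when the Gram matrix stabilizes [8]. Deshpande et al. [9] correct it with causally chosen weights. Their sufficient conditions require either conditional exploration of all directions or commuting rank one Gram matrices. Khamaru et al. [10] refine the method in fixed dimension. In general a dimension factor is unavoidable even for one coordinate [10], [11], although it is reduced when most covariates are independent and identically distributed [12]. These results do not determine what the shift structure of an LTI regression makes possible.

We assume only that the input is bounded and that its final Gram matrix of order $m$ is at least $cTI$. For impulse responses of length $d$ and $T\ge m^5$, we prove the following.

- If $m\gg d^{5/4}\log d$, the record can be converted into the outcome of an open loop experiment with a white input at asymptotically the same excitation level.
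- If $m\ll d^{5/4}/\log^6d$, no estimator of the first parameter attains the rate $1/\sqrt T$. In particular, the classical condition $m=d$ does not suffice.
- For every $m\ge d$, the cost of feedback for the hardest parameter is $1+d^{5/2}/m^2$, up to logarithms.

Our estimator has the form proposed in [9]. We also use the idea of stopping at a fixed amount of information [13] and the energy inequality of the least mean squares (LMS) filter [14]. The new ingredients are a quadrature rule whose weights are assigned as its nodes arrive, and a matching family of controllers that conceal a change in the system through the order in which they excite frequencies.

Section II fixes notation. Section III formulates the problem and shows that least squares does not solve it. Section IV contains the algorithm and the two main results, Theorems IV.6 and IV.9. Section V concludes.

## II. Notation and Preliminaries

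We consider systems of the form

$$y_t=\sum_{j\ge0}g_ju_{t-j}+e_t,\qquad t=1,\dots,T, \tag{1}$$

where $\sum_j|g_j|<\infty$ and $u_t=0$ for $t\le0$. Outputs are indexed so that $y_t$ is the first one affected by $u_t$. A *controller* is any rule that chooses $u_t\in[-1,1]$ from earlier inputs and outputs. It may be nonlinear, time varying and randomized. The noise $e_t\sim\mathcal N(0,\sigma^2)$ is independent of $u_t$ and of the past.

Let $U_n$ be the matrix with rows $(u_t,\dots,u_{t-n+1})$. Let $G_n=(g_0,\dots,g_{n-1})^\top$, and let $\delta_n$ contain the remaining parameters. As in [1], we write

$$Y=U_nG_n+Z_n\delta_n+E,\qquad \|Z_n\delta_n\|\le\sqrt T\|\delta_n\|_1 .$$

The input is *persistently exciting of order $m$*, at level $c\in(0,1]$, if

$$U_m^\top U_m\succeq cTI. \tag{2}$$

This implies the same condition at every smaller order.

For $p\in\mathbb C^n$ put $p(\omega)=\sum_{j=0}^{n-1}p_je^{-\mathrm ij\omega}$. Convolutions on the circle use the measure $d\omega/2\pi$. Unmarked norms are Euclidean or operator norms. The letter $C$ denotes absolute constants, and $C_c$ denotes constants depending only on $c$. We use three known inequalities.

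- *Bernstein's inequality* [15]. A trigonometric polynomial $f$ of degree at most $d$ satisfies $\|f'\|\le d\|f\|$ in both $L^1$ and $L^\infty$.
- *The large sieve* [16]. If the points $\omega_i$ are $2\pi\varrho$ separated on the circle and $p\in\mathbb C^m$, then $\sum_i|p(\omega_i)|^2\le(m+1/\varrho)\|p\|^2$.
- *The self normalized inequality* [6]. Let $V=U_d^\top U_d$ and $\lambda,z>0$. With probability at least $1-e^{-z}$,

$$\|(V+\lambda I)^{-1/2}U_d^\top E\|^2\le\sigma^2\big(\log\det(I+V/\lambda)+2z\big). \tag{3}$$

We also need the Dolph–Chebyshev window [17].

**Lemma II.1.** *For $n\ge2$ and $0<\beta<\pi$ there is a unit vector $p\in\mathbb R^n$ such that the even kernel $K=|p(\cdot)|^2$ satisfies $K(\omega)\le4ne^{-(n-1)\beta}$ for $\beta\le|\omega|\le\pi$.*

*Proof.* Let $\mathsf T_{n-1}$ be the Chebyshev polynomial, and take

$$p(\omega)=e^{-\mathrm i(n-1)\omega/2}\,\mathsf T_{n-1}\!\left(\frac{\cos(\omega/2)}{\cos(\beta/2)}\right).$$

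Then $|p|\le1$ on the stated range. Since $\operatorname{arccosh}(\sec x)\ge x$, we have $p(0)\ge\frac12e^{(n-1)\beta/2}$. Normalize, using $\|p\|^2\ge p(0)^2/n$. □

Our examples are built from *probes*. A probe of frequency $\omega$ and amplitude $a$ consists of $n_0$ samples of $a\cos\omega t$ followed by $n_0$ samples of $a\sin\omega t$. For a filter $p\in\mathbb R^n$, the first $n-1$ samples of each half are *transient* and the others are *steady*. The steady outputs are the real and imaginary parts of $ap(\omega)e^{\mathrm i\omega t}$, and their energy is $(n_0-n+1)a^2|p(\omega)|^2$. For even $M\ge n$, the grid $\Omega_M=\{2\pi(i-\frac12)/M:1\le i\le M/2\}$ satisfies

$$\sum_{\omega\in\Omega_M}|p(\omega)|^2=\tfrac M2\|p\|^2. \tag{4}$$

## III. Motivation and Problem Formulation

Call a system and a controller an *admissible pair* if $\delta_d=0$ and (2) holds almost surely. The controller may have been designed with knowledge of the system. The analyst knows neither of them. For $k<d$, define the cost of feedback by

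$$\Pi_k=\frac{\sqrt{cT}}{\sigma}\ \inf_{\hat g}\ \sup_{\text{admissible pairs}}\big(\mathbb E(\hat g-g_k)^2\big)^{1/2}.$$

Unless stated otherwise, asymptotic statements refer to the regime

$$0<c\le\tfrac1{16}\text{ fixed},\qquad d\to\infty,\qquad m\ge d,\qquad T\ge m^5. \tag{5}$$

The normalization makes the open loop value tend to one. For any deterministic input satisfying (2), least squares has variance at most $\sigma^2/(cT)$ in each coordinate.

Conversely, probe each point of $\Omega_M$ once, with $M=2m$, $n_0=\lfloor T/M\rfloor$ and $a^2=2cT/(M(n_0-m+1))$. By (4), this input satisfies (2) and has energy $(1+o(1))cT$. Even with all other parameters known, estimating $g_k$ is then a Gaussian mean problem with variance $(1-o(1))\sigma^2/(cT)$. Hence

$$\Pi_k\ge1-o(1). \tag{6}$$

### A. Bias From Noise

Fitting at least $d$ parameters removes omitted variable bias. Under feedback, however, the noise creates a second bias that grows with the length of the fit.

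**Proposition III.1.** *In the regime (5), for large $d$ and any $n\le m$, there is an admissible pair for which the least squares estimate of $g_0$ of order $n$ has bias of magnitude at least $\sigma\sqrt{n/T}/C$.*

*Proof.* Take $g=0$, $M=2m$, $n_0=\lfloor T/(2M)\rfloor$ and $\lambda=n_0M/2\sim T/4$. Probe all of $\Omega_M$ with $a^2=1/2$, and let $S$ be the contribution of these samples to $U_n^\top Y$. Probe the grid again with $a^2=1/2+\kappa\psi(\omega)$, where $\psi(\omega)=\operatorname{sign}\operatorname{Re}S(\omega)$ and $0<\kappa\le1/2$. Any remaining inputs are zero.

Transient samples contribute $O(m^3)=o(\lambda)$ to the Gram matrices. Thus (2) holds, $S$ is centered Gaussian with covariance $\frac12\sigma^2\lambda(I+o(1))$, and

$$U_n^\top U_n=\lambda(I+\kappa\Psi+o(1)),\qquad p^\top\Psi p=\frac2M\sum_{\Omega_M}\psi(\omega)|p(\omega)|^2 .$$

Here $\|\Psi\|\le1$. The noise after the first sweep is independent of the whole input. Expanding the inverse therefore gives

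$$\lambda\,\mathbb E\hat g_0=-\frac{2\kappa}M\sum_{\Omega_M}\mathbb E|\operatorname{Re}S(\omega)|+O(\kappa^2+o(1))\,\sigma\sqrt{\lambda n}.$$

The variances of $\operatorname{Re}S(\omega)$ are at most $\sigma^2\lambda n$, and their average is at least $\sigma^2\lambda n/5$. So the first term is at most $-\kappa\sigma\sqrt{\lambda n}/C$. Take $\kappa$ to be a small absolute constant. □

## IV. Bias Removal and Its Limits

We begin with a case in which the bias is easy to remove.

**Example IV.1.** *Suppose that $\delta_d=0$ and that the controller only applies probes on $\Omega_M$, with $M\ge d$, choosing their order and amplitudes from past outputs. The parameter $g_0$ is the average of $\operatorname{Re}g(\omega)$ over the grid. Suppose every frequency eventually receives steady energy $v$. Keep the first $v$ units at each frequency and discard the rest. Every weight is then fixed before the noise that it multiplies, and all frequencies receive the same total weight. The estimate is unbiased, and its variance is at most $\sigma^2$ divided by the retained energy.*

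A general input does not stay on a grid. We learn where its energy lies only as that energy arrives, and we cannot revise earlier weights. The next subsection deals with this difficulty.

### A. Bias Removal Algorithm

Write $\|f\|_{\mathcal A}$ for the supremum of $|f|$ on an interval $\mathcal A$.

**Lemma IV.2.** *Let $s\ge4$. Let $x_1<\dots<x_N$ have spacing $sh$, and let $\mathcal A$ be an interval of length $\alpha$ containing every $[x_i-h/2,x_i+h/2]$. Nodes $\xi_i$ with $|\xi_i-x_i|\le h/2$ are revealed in an arbitrary order. Each node can be given a weight $w_i\in[0,1+8/s]$ at the moment it is revealed, so that every real $f\in C^3(\mathcal A)$ satisfies*

$$\Big|\sum_iw_if(\xi_i)-\sum_if(x_i)\Big|\le h\big(\|f'\|_{\mathcal A}+\alpha\|f''\|_{\mathcal A}+\alpha^2\|f'''\|_{\mathcal A}\big).$$

*Proof.* Keep a coefficient $a_j$, initially one, for each unrevealed index. When $\xi_i$ arrives, approximate $f(x_i)$ by Lagrange interpolation at $\xi_i$ and at the nearest unrevealed $x_j$ on each side, where these exist. Multiply the interpolation coefficients by $a_i$. The one belonging to $\xi_i$ becomes $w_i$, and the others are added to the corresponding $a_j$.

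Let $D_-,D_+\in[sh,\infty]$ be the distances from $x_i$ to its left and right unrevealed neighbors. The interpolation coefficient of the left neighbor has modulus at most

$$\frac{h/2}{D_--h/2}\cdot\frac{D_+}{D_-+D_+}\le h\Big(\frac1{D_-}-\frac1{D_-+D_+}\Big),$$

with the natural reading when $D_+=\infty$. At this step, that neighbor's distance to the next unrevealed point on its right grows from $D_-$ to $D_-+D_+$. For a fixed recipient the bounds therefore telescope, and they sum to at most $1/s$ from each side.

By induction, $|a_j-1|\le4/s$ and $0\le a_j\le2$ at all times. The interpolation coefficients sum to one, so the coefficient of $\xi_i$ is within $2/s$ of one. Hence $0\le w_i\le(1+4/s)(1+2/s)\le1+8/s$.

The total error is the sum of the interpolation remainders, each multiplied by its $a_i$. There are three kinds of step.

- A step with two neighbors costs at most $hD_-D_+\|f'''\|_{\mathcal A}$. The rectangles $(x_i-D_-,x_i)\times(x_i,x_i+D_+)$ are disjoint, because after the step no unrevealed point separates a pair in its rectangle. Thus $\sum D_-D_+\le\alpha^2$.
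- A step with one neighbor, at distance $D$, costs at most $hD\|f''\|_{\mathcal A}$. It shortens the convex hull of the unrevealed points by $D$, so $\sum D\le\alpha$.
- The last step costs at most $h\|f'\|_{\mathcal A}$. □

We now apply this rule to energy that arrives gradually.

**Lemma IV.3.** *Let $s\ge4$ and $N\ge1$ be integers, and let $\lambda>0$. Divide the circle into $M=sdN$ cells of width $h=2\pi/M$. Given finitely many finite measures $\Phi_1,\Phi_2,\dots$, there are real symmetric matrices $Q_b$, depending only on $\Phi_1,\dots,\Phi_b$, such that for all $p\in\mathbb R^d$*

$$0\le p^\top Q_bp\le\frac{1+8/s}{\lambda}\int|p|^2d\Phi_b,\qquad \sum_bQ_b\preceq(1+\varepsilon_1)I,$$

*where $\varepsilon_1=Cs(hd)^2$. If $\sum_b\Phi_b$ gives every cell mass at least $\lambda/M$, then also $\sum_bQ_b\succeq(1-\varepsilon_1)I$.*

*Proof.* Group the cells into $d$ arcs of length $\alpha=2\pi/d$. Split the cells of each arc into $s$ classes according to their index modulo $s$.

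Fix a level $v\in(0,\lambda/M)$. Reveal cell $i$ at the first index $b=b_i(v)$ at which its accumulated mass reaches $v$, breaking ties by $i$. Let $\nu_{i,v}$ be the restriction of that $\Phi_b$ to the cell, normalized to mass one, and let $\xi_i$ be its mean. Apply Lemma IV.2 within each class, with the cell centers as the $x_i$. Define

$$p^\top Q_bp=\frac1\lambda\int_0^{\lambda/M}\sum_{i:\,b_i(v)=b}w_i(v)\Big(\int|p|^2d\nu_{i,v}\Big)dv .$$

The levels with $b_i(v)=b$ form an interval whose length is at most the $\Phi_b$ mass of cell $i$. This proves the first claim.

Suppose that all cells are revealed at level $v$, and put $f=|p|^2$. Since $M\ge d$, we have $M^{-1}\sum_if(x_i)=\|p\|^2$. Taylor's formula gives $|\int fd\nu_{i,v}-f(\xi_i)|\le h^2\|f''\|_{\mathcal A}$ on the arc $\mathcal A$ containing the cell. As $Nh\le\alpha$, Lemma IV.2 yields

$$\Big|\frac1M\sum_iw_i(v)\int fd\nu_{i,v}-\|p\|^2\Big|\le\frac{Csh}M\sum_{k=1}^3\alpha^{k-1}\sum_{\mathcal A}\|f^{(k)}\|_{\mathcal A}.$$

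By Bernstein's inequality,

$$\sum_{\mathcal A}\|f^{(k)}\|_{\mathcal A}\le\alpha^{-1}\|f^{(k)}\|_{L^1}+\|f^{(k+1)}\|_{L^1}\le Cd^{k+1}\|p\|^2 .$$

The error is therefore at most $\varepsilon_1\|p\|^2$.

If some cells are never revealed, reveal them at the end with point masses at their centers. This only adds nonnegative terms, so the upper bound remains valid without them. Averaging over $v$ completes the proof. □

For an integer $s\ge4$ and a sufficiently large absolute constant $C_0$, define

$$\gamma=\frac{1+56/s}{cT},\qquad \varepsilon=C_0\left[\Big(\frac{s^2d\log(4ms/c)}m\Big)^2+\Big(\frac{d^3}{c^2T}\Big)^{1/4}\right]. \tag{7}$$

**Algorithm 1** Removing Bias With Instruments Built From the Input

- Select $c,d,m,s$. If $\varepsilon\ge1$, set $W=0$ and go to the last step.
- Set $\beta=\log(4ms/c)/(m-1)$, $N=\lfloor\pi/(s^2d\beta)\rfloor$ and $\lambda=(1-3/s)cT$.
- Cut time into blocks of length $\ell=\lceil\sqrt{Td}\rceil$, the last possibly shorter. Let $X_b$ contain the rows of $U_d$ in block $b$. Let $\tilde X_b$ be the matrix mapping $p\in\mathbb R^d$ to its full convolution with the inputs of block $b$.
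- Compute $Q_b$ from Lemma IV.3, using the periodograms $d\Phi_b=|\sum_{t\in\text{block }b}u_te^{-\mathrm i\omega t}|^2d\omega/2\pi$.
- Set $\tilde H_b=\tilde X_b(\tilde X_b^\top\tilde X_b)^+Q_b$. The matrices $X_b$ and $\tilde X_b$ agree at all times of the block except the first $d-1$. Let $H_b$, of the same size as $X_b$, equal $\tilde H_b$ on these common rows and zero elsewhere.
- Starting from $S_0=0$, compute the following, and stack the $W_b$ into $W$:
$$W_b=X_bS_{b-1}/(\ell d),\qquad S_b=S_{b-1}+X_b^\top(H_b-W_b).$$
- With $G^{\rm LS}=U_d^+Y$, return $\hat G_d=G^{\rm LS}+W^\top(Y-U_dG^{\rm LS})$.

The integrand defining $Q_b$ is piecewise constant in $v$, with at most one breakpoint per cell and block. The algorithm therefore uses polynomially many arithmetic operations.

**Proposition IV.4.** *Let $2\le d\le m$ and $T\ge4s^2m^4/(c^2d)$. For every input bounded by one, row $t$ of $W$ depends only on $u_1,\dots,u_t$, and $W^\top W\preceq\gamma I$. If (2) holds, then*

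$$\|W^\top U_d-I\|\le\min(1,\varepsilon).$$

*Proof.* Causality is immediate from the construction, and the case $\varepsilon\ge1$ is trivial. If $\varepsilon<1$ and $C_0$ is large, then $N\ge1$, $2s\beta\le h\le4s\beta$ and $\varepsilon_1\le\varepsilon/(2s)$. The number of blocks is $n_B\le2\sqrt{T/d}$.

*Mass of the cells.* Assume (2), and let $\Phi=\sum_b\Phi_b$. Its total mass is at most $T$. For $p\in\mathbb C^m$, apply Parseval's identity in each block and discard the first $m-1$ rows of $U_m$ in that block. This gives

$$\int|p|^2d\Phi\ge(cT-n_Bm^2)\|p\|^2\ge(1-1/s)cT\|p\|^2 .$$

Take $K$ from Lemma II.1 with $n=m$, so that its tail is at most $c/s$. For every $\omega_0$,

$$\int_{|\omega-\omega_0|\le\beta}K(\omega-\omega_0)\,d\Phi(\omega)\ge(1-2/s)cT .$$

Integrate over the $\omega_0$ in a cell that are at least $\beta$ from its ends. The cell has mass at least $\frac{h-2\beta}{2\pi}(1-2/s)cT\ge\lambda/M$. Thus (2) implies $\|\sum_bQ_b-I\|\le\varepsilon_1$.

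*The block weights.* For any input, Lemma IV.3 gives $0\preceq Q_b\preceq\gamma_0\tilde X_b^\top\tilde X_b$ with $\gamma_0=(1+8/s)/\lambda$. It follows that $\tilde X_b^\top\tilde H_b=Q_b$ and $\tilde H_b^\top\tilde H_b\preceq\gamma_0Q_b$. Hence

$$\sum_bH_b^\top H_b\preceq\sum_b\tilde H_b^\top\tilde H_b\preceq\gamma_0(1+1/s)I\preceq\gamma I .$$

At most $2d$ rows of each $\tilde X_b$ are dropped, and each has squared norm at most $d$. Therefore

$$\Big\|\sum_bX_b^\top H_b-\sum_bQ_b\Big\|\le(2n_Bd^2\gamma)^{1/2}.$$

*The causal weights.* Fix $a\in\mathbb R^d$, and put $w=W_ba$ and $z=H_ba$. Since $\|X_b\|^2\le\ell d$,

$$\|S_ba\|^2-\|S_{b-1}a\|^2\le\ell d\,\big(2w^\top(z-w)+\|z-w\|^2\big)=\ell d\,\big(\|z\|^2-\|w\|^2\big).$$

Summing over $b$ gives $W^\top W\preceq\gamma I$ and $\|S_{n_B}\|^2\le\ell d\gamma$. Finally, $U_d^\top W=\sum_bX_b^\top H_b-S_{n_B}$. Under (2), its distance from $I$ is at most

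$$\varepsilon_1+(2n_Bd^2\gamma)^{1/2}+(\ell d\gamma)^{1/2}\le\varepsilon.\qquad\square$$

### B. Accuracy of the Bias Removal Algorithm

**Proposition IV.5.** *Under the conditions on $d,m,T$ in Proposition IV.4, consider any system (1) and any controller. Write $\hat G_d-G_d=W^\top E+R$, and let $\mathcal E$ be the event (2).*

1. *The vector $W^\top E$ has mean zero and covariance at most $\sigma^2\gamma I$. If $\zeta$ is drawn from $\mathcal N(0,\sigma^2(\gamma I-W^\top W))$ given the data, then $W^\top E+\zeta\sim\mathcal N(0,\sigma^2\gamma I)$ exactly.*
2. *The remainder satisfies*

$$\big(\mathbb E\|R\|^2\mathbf 1_{\mathcal E}\big)^{1/2}\le C\varepsilon\sigma\sqrt{\frac{d\log(2/c)}{cT}}+\frac{5\|\delta_d\|_1}{\sqrt c}.$$

*Proof.* Row $t$ of $W$ is determined before $e_t$, which gives the mean and covariance. For the Gaussian claim we use a standard device from martingale central limit theory. Successive conditioning gives

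$$\mathbb E\exp\big(\mathrm ia^\top W^\top E+\tfrac12\sigma^2\|Wa\|^2\big)=1 .$$

Hence $W^\top E+\zeta$ has characteristic function $\exp(-\sigma^2\gamma\|a\|^2/2)$.

On $\mathcal E$, with $V=U_d^\top U_d$,

$$R=(I-W^\top U_d)V^{-1}U_d^\top(E+Z_d\delta_d)+W^\top Z_d\delta_d .$$

The terms containing $\delta_d$ have total norm at most $((cT)^{-1/2}+\sqrt\gamma)\sqrt T\|\delta_d\|_1\le5\|\delta_d\|_1/\sqrt c$. On $\mathcal E$ we also have $V^{-2}\preceq\frac2{cT}(V+cTI)^{-1}$. Since $\operatorname{tr}V\le dT$, integrating (3) with $\lambda=cT$ gives

$$\mathbb E\|V^{-1}U_d^\top E\|^2\mathbf 1_{\mathcal E}\le\frac{2\sigma^2}{cT}\big(d\log(1+1/c)+2\big).$$

Now apply Proposition IV.4. □

This leads to the first main result.

**Theorem IV.6.** *In the regime (5), for large $d$ and every $k<d$,*

$$\Pi_k\le C_c\Big(1+\frac{d^{5/2}\log^2d}{m^2}\Big).$$

*If also $m/(d^{5/4}\log d)\to\infty$, then the following hold uniformly over admissible pairs, for a suitable choice of $s$.*

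1. *We have $\|\mathbb E\hat G_d-G_d\|=o(\sigma/\sqrt T)$, and $\Pi_k\to1$ uniformly in $k$.*
2. *From the data and $c,d,m,\sigma$, one can generate in polynomial time a vector whose law is within $o(1)$ in total variation of*
$$\mathcal N\Big(G_d,\frac{\sigma^2}{c'T}I\Big),$$
*where $c'$ is known and $c'\to c$.*

*Proof.* Replace $m$ by $\min(m,d^2)$, so that $\log m\le2\log d$. By (7),

$$\varepsilon\sqrt d\le C_c\left[\frac{s^4d^{5/2}\log^2(sd)}{m^2}+\Big(\frac{d^5}T\Big)^{1/4}\right].$$

Proposition IV.5 with $s=4$ gives the first bound.

Under the additional hypothesis, let $s\to\infty$ so slowly that $\varepsilon\sqrt{sd}\to0$ and $T\ge4s^2m^4/(c^2d)$. Then $\gamma cT\to1$ and $\mathbb E\|R\|^2=o(\sigma^2/(sT))$. Together with (6), this proves statement 1.

For statement 2, output $\hat G_d+\zeta+\zeta'$, where $\zeta'\sim\mathcal N(0,\sigma^2I/(scT))$ is independent of everything else. Without the term $R$, this vector would be exactly Gaussian with mean $G_d$ and covariance $\sigma^2(\gamma+1/(scT))I$. Conditioning on everything except $\zeta'$ shows that $R$ changes its law by at most $\sqrt{scT}\,\mathbb E\|R\|/\sigma=o(1)$ in total variation. □

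The Gaussian law in statement 2 is that of the sufficient statistic of an open loop experiment with $U_d^\top U_d=c'TI$. Any method for order selection, realization or controller design based on such an experiment can therefore be applied to the closed loop record. Its failure probability changes by $o(1)$.

The leading variance does not grow with $d$. One can thus choose $d$ from the order of excitation alone, with no knowledge of the stability margin.

**Corollary IV.6.1.** *Fix $c,\sigma$ and $0<a\le1/5$, and let $T\to\infty$. Suppose that (2) holds with probability tending to one for $m=\lfloor T^a\rfloor$, and take $d=\lfloor m^{3/4}\rfloor$. Then statement 2 of Theorem IV.6 holds for every Schur stable system. It also holds along any sequence of systems with $|g_j|\le T\rho^j$ and $1-\rho\ge3\log T/d$.*

*Proof.* For such a sequence, $\|\delta_d\|_1\le d/T^2$. Every fixed Schur stable system eventually satisfies the stated bounds. Repeat the preceding proof, adding the tail term from Proposition IV.5 and the probability that $\mathcal E$ fails. □

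### C. Limits of Bias Removal

We now show that no estimator can improve the exponent $5/4$. The controller will sweep a frequency band inward from its two ends. Its choices between the ends will offset, in the law of the data, a change in the system.

We identify a complex affine function $\theta(x)=\theta^{(0)}+\theta^{(1)}x$ with its coefficient vector in $\mathbb R^4$.

**Lemma IV.7.** *Let $F:[0,1]\to\mathbb C$ be bounded by $L$ and have Lipschitz constant $L$. There are a random sequence of distinct points $x_1,\dots,x_N\in\{0,1/N,\dots,1\}$ and a martingale of affine functions $q_0=0,q_1,\dots,q_N$ in its filtration such that, on every path,*

$$q_t(x_t)=F(x_t),\qquad\sum_{t=1}^N\|q_t-q_{t-1}\|\le16LN^2 .$$

*Proof.* Before step $t$, the unused points will fill a grid interval $[a,b]$ of length $n/N$, where $n=N-t+1$. Put $D=F-q_{t-1}$ and $v_n=|D(a)|+|D(b)|$. If $v_n=0$, choose $x_t=a$ and $q_t=q_{t-1}$. Otherwise choose $a$ with probability $|D(b)|/v_n$ and $b$ with probability $|D(a)|/v_n$.

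Define $q_t$ by two conditions. At the chosen end, $F-q_t$ vanishes. At the other end, it equals $D$ divided by the probability of the choice, and so has modulus $v_n$. The increment $q_t-q_{t-1}$ has conditional mean zero at both ends. Being affine, it has conditional mean zero everywhere.

At the grid point next to the chosen end, the chord of $F-q_t$ over $[a,b]$ has modulus $v_n/n$. The function differs from its chord there by at most $2L/N$. Thus $v_{n-1}\le(1+1/n)v_n+2L/N$, which gives

$$nv_{n-1}\le(n+1)v_n+2L .$$

Since $v_N\le2L$, we obtain $(n+1)v_n\le4LN$.

The increment has modulus at most $v_n$ at both ends. Its slope is therefore at most $2v_nN/n$, and its intercept is at most $3v_nN/n$. Its norm is at most $4v_nN/n\le16LN^2/(n(n+1))$. Sum over $n$. □

Consider the following experiment for one band, with $\eta$ real, $\theta\sim\mathcal N(0,I_4)$ and independent standard Gaussian vectors $\xi_t$:

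$$Y_0=B_0\theta+\xi_0,\qquad Y_t=A(x_t)\big[\eta F(x_t)+\theta(x_t)\big]+\xi_t,\quad1\le t\le N. \tag{8}$$

Here $B_0$ and $A(x)$ are known real linear maps with $\|B_0\|^2+\sum_x\|A(x)\|^2\le C$, the sum running over the grid. The *reference rule* draws the $x_t$ as in Lemma IV.7, independently of $\theta$ and the noise. Let $\mu_\eta$ be the resulting density of the data $(x_1,\dots,x_N,Y_0,\dots,Y_N)$.

**Lemma IV.8.** *Let $\Lambda\ge1$ and $|\tau|\le\eta_*:=1/(32\Lambda LN^2)$. There is a rule for choosing distinct grid points $x_t$, using $\eta,\tau,\theta$ and the past data, whose data density $\mu_{\eta,\tau}$ satisfies*

$$\mu_{\eta,\tau}\ge\tfrac12\mu_\eta,\qquad\big\|\mu_{\eta,\tau}-(\mu_\eta-\tau\partial_\eta\mu_\eta)\big\|_{L^1}\le Ce^{-\Lambda^2/C}.$$

*Proof.* Let $\varphi$ be the joint density of $\theta$ and the data under the reference rule. For $t\ge1$, define $B_t\theta=A(x_t)[\theta(x_t)]$. Regard $\xi_t$ as a function of $\eta,\theta$ and the data through (8), and put

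$$S_t=-\theta+\sum_{i=0}^tB_i^\top\xi_i,\qquad h=\sum_{t=1}^N\langle q_t-q_{t-1},S_{t-1}\rangle .$$

Then $S_N=\nabla_\theta\log\varphi$. Summation by parts and the identity $q_t(x_t)=F(x_t)$ give

$$\langle q_N,S_N\rangle=h+\sum_{t=1}^N\langle B_tq_t,\xi_t\rangle=h+\partial_\eta\log\varphi .$$

Multiply by $\varphi$ and integrate over $\theta$ with the data held fixed. The left side vanishes, because $q_N$ depends only on the $x_t$. Hence

$$\int h\varphi\,d\theta=-\partial_\eta\mu_\eta. \tag{9}$$

Now define

$$R_t=1+\tau\sum_{i=1}^t\langle q_i-q_{i-1},S_{i-1}\rangle\,\mathbf 1\{\|S_{i-1}\|\le\Lambda\}.$$

Lemma IV.7 gives $1/2\le R_t\le3/2$. The new rule multiplies the reference probability of each choice of $x_t$ by $R_t/R_{t-1}$. These probabilities sum to one, since $q_t$ is a martingale and $S_{t-1}$ is known before the choice. The new joint density is $R_N\varphi$, which proves the first claim.

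With $S^*=\max_t\|S_t\|$, we have $|R_N-1-\tau h|\le S^*\mathbf 1\{S^*>\Lambda\}$. Under the reference rule and given the $x_t$, the process $S_t$ has independent centered Gaussian increments with total covariance at most $CI_4$. Lévy's maximal inequality gives $\mathbb ES^*\mathbf 1\{S^*>\Lambda\}\le Ce^{-\Lambda^2/C}$. Combine this with (9). □

The second main result embeds many independent copies of this experiment in one LTI system.

**Theorem IV.9.** *In the regime (5), for large $d$,*

$$\Pi_{\lfloor d/4\rfloor}\ge\frac{d^{5/2}}{m^2\log^{12}d},\qquad\Pi_k\ge\frac{\min\{d^{5/2}/m^2,\ d^{1/3}\}}{\log^{12}d}\quad\text{for every }k<d/2 .$$

*Moreover, for some admissible pair, every given estimator makes an error of at least $\sigma/\sqrt{cT}$ times the corresponding bound with probability at least $1/3$.*

*Proof.* We construct two mixtures of admissible pairs with nearly the same law of the data and different values of the target parameter.

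*Step 1: the inputs.* Set

$$\Lambda=\lceil\log d\rceil,\quad J=\Big\lfloor\frac d{4\Lambda^3}\Big\rfloor,\quad\beta=\frac1{12J\Lambda},\quad M=2J\Big\lceil\frac{2m}J\Big\rceil,\quad n_0=\Big\lfloor\frac TM\Big\rfloor .$$

Then $4m\le M\le5m$. Divide $(0,\pi)$ into $J$ equal bands. The *core* of a band consists of its points at distance at least $2\beta$ from its ends, and the rest is its *margin*. Let $\mathcal B_j^+$ and $\mathcal B_j^-$ be the points of band $j$ at distance at least $\beta$ and $3\beta$ from its ends, respectively.

For large $d$, both ends of each band have points of $\Omega_M$ in the margin. Each core contains $N+1$ points, with $M/(4J)\le N\le Cm\Lambda^3/d$. Let $x$ be the affine coordinate sending these points to $0,1/N,\dots,1$. Then $|x|\le2$ on the band.

The controller treats the bands in turn, using probes of amplitude one. In each band it first probes all margin points and then $N$ distinct core points, in an order specified below. Any remaining inputs are zero.

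One point per band is omitted. These points and their negatives are at least $4\pi/M$ apart. For $p\in\mathbb R^m$, the large sieve bounds the sum of $|p(\omega)|^2$ over them by $\frac34M\|p\|^2$. By (4), the probed points contribute at least $\frac18M\|p\|^2$. Therefore

$$U_m^\top U_m\succeq\tfrac18(n_0-m+1)MI\succeq\tfrac1{16}TI$$

on every path, and (2) holds.

*Step 2: the systems.* Take $K$ from Lemma II.1 with $n=\lfloor d/4\rfloor$ and the present $\beta$. Since $(n-1)\beta\ge(1-o(1))\Lambda^2/12$, its tail is at most $1/d$.

For a function $f$ supported in $(0,\pi)$, let $[f]$ be the convolution of $K$ with the extension of $f$ satisfying $f(-\omega)=\overline{f(\omega)}$. For an integer $D\ge n$, the function $e^{-\mathrm iD\omega}[f]$ is the frequency response of a real filter with lags in $(D-n,D+n)$.

Put $D=d-n$ and $\varsigma=\sigma\sqrt{J/T}$. Draw independent $\theta_j\sim\mathcal N(0,I_4)$, viewed as affine functions of $x$ on band $j$, and let

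$$g(\omega)=\varsigma\Big(\Delta(\omega)+e^{-\mathrm iD\omega}\sum_{j=1}^J[\theta_j\mathbf 1_{\mathcal B_j^+}](\omega)\Big).$$

The second term involves only lags in $(d/2,d)$. We use two choices of $\Delta$, with real parameters $|\eta_j|\le1$.

In *case (a)*, take $\Delta=e^{-\mathrm in\omega}\sum_j\eta_j[\mathbf 1_{\mathcal B_j^-}]$ with all $\eta_j\ge0$. Then

$$g_n=\frac\varsigma\pi\sum_j\eta_j|\mathcal B_j^-|\ge\frac\varsigma{2J}\sum_j\eta_j .$$

In *case (b)*, let all $\eta_j$ equal $\eta$, and take $\Delta=\eta e^{-\mathrm ik\omega}P(e^{-2\mathrm iJ\omega})$, where

$$P(z)=\left(\frac{(1-z)\big(1-(\varrho z)^{\Lambda^2}\big)}{1-\varrho z}\right)^{\Lambda},\qquad\varrho=1-\frac1\Lambda .$$

This polynomial has degree $\Lambda^3$ and $P(0)=1$. All lags are thus below $d$, and $g_k=\varsigma\eta$. On the unit circle, $|1-z|/|1-\varrho z|\le2/(1+\varrho)$ and $\varrho^{\Lambda^2}\le e^{-\Lambda}$, so $|P|\le3$. On the margins, $|1-z|\le1/(3\Lambda)$ and $|1-\varrho z|\ge1/\Lambda$, so $|P|\le2\cdot3^{-\Lambda}\le2/d$.

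In both cases, $|\Delta|\le C$ everywhere and $|\Delta|\le C/d$ on the margins. On core $j$,

$$\Delta=e^{-\mathrm iD\omega}\eta_jF_j+O(1/d),$$

where $F_j$ is $e^{\mathrm i(D-n)\omega}[\mathbf 1_{\mathcal B_j^-}]$ in case (a) and $e^{\mathrm i(D-k)\omega}P(e^{-2\mathrm iJ\omega})$ in case (b). Each $F_j$ is a trigonometric polynomial of degree below $d$, bounded by 3. By Bernstein's inequality, it satisfies the hypotheses of Lemma IV.7 in the coordinate $x$ with $L=C\Lambda^3$. Consequently

$$\eta_*\ge\frac{d^2}{Cm^2\Lambda^{10}}. \tag{10}$$

*Step 3: decoupling the bands.* Define an ideal model in which all outputs except the steady samples of the probes are pure noise. On the steady samples of band $j$, replace $g(\omega)$ by

$$\varsigma e^{-\mathrm iD\omega}(\eta_jF_j+\theta_j)\ \text{ on the core},\qquad\varsigma e^{-\mathrm iD\omega}[\theta_j\mathbf 1_{\mathcal B_j^+}]\ \text{ on the margin}.$$

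After division by $\sigma$, the steady outputs of band $j$ form the experiment (8), with the margin outputs as $Y_0$. The norm condition holds because each probe has squared gain at most $n_0\varsigma^2/\sigma^2\le J/M$, and a band has $M/(2J)$ grid points.

In band $j$, let the controller follow Lemma IV.8 with parameters $\eta_j,\tau_j,\theta_j$. For fixed parameter values this is a causal rule, defined for all data, and it forms an admissible pair with $g$. In the ideal model the bands are independent whenever the pairs $(\eta_j,\tau_j)$ are.

We compare the true and ideal models under this same controller. Let $\Theta=1+\max_j\|\theta_j\|$, so that $\mathbb E\Theta^2\le C\Lambda$. The kernel $K$ is even, has mass one and has tail at most $1/d$. It therefore reproduces $\theta_j$ on the core up to $C\Theta/d$, and the other bands contribute at most $C\Theta/d$. The means of each steady output thus differ by at most $C\varsigma\Theta/d$.

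At most $(M+1)d$ other outputs have a nonzero mean, and each such mean has modulus at most $\|G_d\|_1\le C\sqrt d\,\varsigma\Theta$. By the chain rule, the Kullback–Leibler divergence between the two models is at most

$$C\Lambda\Big(\frac J{d^2}+\frac{md^2J}T\Big)=o(1).$$

By Pinsker's inequality, it suffices to compare hypotheses in the ideal model.

*Step 4: case (a).* Under the first hypothesis, let $\eta_j=\tau_j=0$. Then $g_n=0$, and each band has its reference density $\mu_0$. Under the second, draw the $\eta_j$ independently and uniformly from $[0,\eta_*]$, and set $\tau_j=\eta_*-\eta_j$. Then $g_n\ge\varsigma\eta_*/8$ with probability $1-o(1)$. Integration by parts gives

$$\frac1{\eta_*}\int_0^{\eta_*}\big(\mu_\eta-(\eta_*-\eta)\partial_\eta\mu_\eta\big)d\eta=\mu_0 .$$

By Lemma IV.8, the two laws of the data are within $CJe^{-\Lambda^2/C}=o(1)$ in total variation.

*Step 5: case (b).* Put $\bar\eta=\min(\eta_*,d^{-1/6})$. The two hypotheses are $\eta_j=\tau_j=\pm\bar\eta$ for all $j$, so that $g_k=\pm\varsigma\bar\eta$.

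Under the reference rule and given the order of the probes, the data of a band are Gaussian, with covariance at least $I$ and mean proportional to $\eta$. Hence $\mu_\eta=\mu_0e^{\eta X-\eta^2\iota/2}$. Here $\iota\le C$ because $|F_j|\le3$, and $X$ is conditionally $\mathcal N(0,\iota)$ under $\mu_0$. The values of $\mu_\eta-\eta\partial_\eta\mu_\eta$ at $\eta=\pm\bar\eta$ differ by

$$2\mu_0e^{-\bar\eta^2\iota/2}\big((1+\bar\eta^2\iota)\sinh\bar\eta X-\bar\eta X\cosh\bar\eta X\big).$$

The last factor has $L^2(\mu_0)$ norm at most $C\bar\eta^3$.

By Lemma IV.8, the two densities $\mu_{\bar\eta,\bar\eta}$ and $\mu_{-\bar\eta,-\bar\eta}$ have this difference up to an $L^1$ error of $Ce^{-\Lambda^2/C}$. Their sum is at least $(\mu_{\bar\eta}+\mu_{-\bar\eta})/2\ge\mu_0/C$. For $a,b>0$ and $r,r'\ge0$ with $|a-b|\le r+r'$, considering the larger of $r$ and $r'$ shows that

$$(\sqrt a-\sqrt b)^2\le2r+\frac{4r'^2}{a+b}.$$

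The squared Hellinger distance for one band is therefore at most $C\bar\eta^6+Ce^{-\Lambda^2/C}$. This distance is subadditive over independent bands, and $J\bar\eta^6\le J/d\to0$. The two laws are again within $o(1)$ in total variation.

*Step 6: conclusion.* In either case, every test between the hypotheses errs with probability at least $1/2-o(1)$ under one of them. Every estimator therefore misses by half the separation with probability at least $1/3$ for some admissible pair. Multiplied by $\sqrt{cT}/\sigma$, the two separations are $\sqrt{cJ}\,\eta_*/8$ and $2\sqrt{cJ}\,\bar\eta$. By (10), they exceed the stated bounds by a factor tending to infinity. □

If $m=o(d^{5/4}/\log^6d)$, Theorem IV.9 rules out any estimator of $g_0$ whose error is uniformly $O(\sigma/\sqrt T)$ in probability. The conversion in Theorem IV.6 is then impossible, even if the variance may be multiplied by an arbitrary constant. Combining the two theorems with (6) gives, throughout the regime (5),

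$$\frac13\Big(1+\frac{d^{5/2}}{m^2\log^{12}d}\Big)\le\max_{k<d}\Pi_k\le C_c\Big(1+\frac{d^{5/2}\log^2d}{m^2}\Big).$$

## V. Conclusion

Excitation of order $d$ determines an impulse response of length $d$, but under unknown feedback it does not give open loop accuracy. The order needed is $d^{5/4}$, up to logarithms. Above this threshold, instruments computed from the input alone reduce the bias to $o(\sigma/\sqrt T)$ and reproduce an open loop experiment, without knowledge of the controller or the stability margin. Below it, no processing of the data can do so.

Several questions remain. The logarithmic factors do not match, and the condition $T\ge m^5$ has not been optimized. For $g_0$ we have located the threshold, but our bounds on the cost of feedback match only when $m\ge d^{13/12}$. The lower bound uses controllers tuned to the system, so it does not settle the case of a known controller. The algorithm relies on a scalar input spectrum, and systems with several inputs or an unknown noise model require further study.
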